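# On the Constant-Parameter Ishikawa Proximal Point Algorithm Without a Common Solution Over Geodesic Spaces With Curvature Bounded Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ishikawa proximal point algorithm of Wairojjana and Saipara Δ-converges in an admissible complete CAT(1) space when some minimizer of a convex function is fixed by two given nonexpansive mappings. We drop this assumption, keeping the parameters constant and the diameter at most $D\le D_0<\pi/2$. If the three problems can be solved simultaneously up to a residual $\delta\le D$, then the worst-case length of the $n$-th step has exact order $D/\sqrt n+\sqrt{\delta D^3}$. Periodic orbits on a cap of $S^4$ attain the second term, and on a cap of $S^5$ the largest topological entropy has exact order $\delta D$. For the zero objective on a small Riemannian ball, the algorithm converges for all pairs of nonexpansive mappings if and only if the sectional curvature is nonpositive. We also show that cyclic projections onto three convex sets can have positive entropy in arbitrarily small caps of $S^7$.

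**Keywords.** Proximal point algorithm; Ishikawa iteration; Inconsistent problem; Asymptotic regularity; Cyclic projections

**MSC.** 47H09; 47H10; 47J25; 53C23; 37B40

## 1. Introduction

Let $C$ be a nonempty bounded closed convex subset of a Hilbert space and let $T:C\to C$ be nonexpansive. For $\alpha\in(0,1)$, the Krasnoselskii–Mann iteration is
$$x_{n+1}=(1-\alpha)x_n+\alpha Tx_n .\tag{1.1}$$
It converges weakly. It is also *asymptotically regular*, which means that its steps tend to zero. Cominetti, Soto and Vaisman [6] proved an explicit bound of order $1/\sqrt n$ for the steps in every normed space.

For several constraints, good behaviour does not require a common solution. In 1967, Gubin, Polyak and Raik [8] showed that cyclic projections onto closed convex sets, one of them bounded, converge weakly to a cycle even if the sets do not meet. In 2003, Bauschke [2] proved asymptotic regularity of the composed projections without boundedness.

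In geodesic spaces, Dhompongsa and Panyanak [7] obtained Δ-convergence of (1.1) under the CAT(0) condition, and Bačák [1] did the same for the proximal point algorithm. In 2022, Lytchak and Petrunin [13] found singular CAT(0) spaces in which a composition of three projections is not asymptotically regular. Such a composition is still nonexpansive, so it has zero entropy.

In 2017, Kimura and Kohsaka [10] studied the proximal point algorithm in CAT(1) spaces, using the resolvent
$$Rx=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1\lambda\tan d(y,x)\sin d(y,x)\Big].\tag{1.2}$$
In 2020, Wairojjana and Saipara [16] combined (1.2) with the Ishikawa iteration for two nonexpansive mappings. With constant parameters $\alpha,\beta\in(0,1)$ and $\lambda>0$, their algorithm is
$$\begin{cases}y_n=(1-\beta)x_n\oplus\beta T_1Rx_n,\\ x_{n+1}=(1-\alpha)x_n\oplus\alpha T_2y_n.\end{cases}\tag{1.3}$$
They proved Δ-convergence when $\Omega=\operatorname{Fix}T_1\cap\operatorname{Fix}T_2\cap\operatorname{argmin}g$ is nonempty. In 2021, Lauster and Luke [12] proved local convergence of related splitting methods in CAT($\kappa$) spaces under a metric subregularity assumption.

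In a bounded complete CAT(0) space with the usual quadratic resolvent, (1.3) is the iteration (1.1) for a single nonexpansive mapping. The assumption $\Omega\ne\emptyset$ is then unnecessary for Δ-convergence. We ask how far it can be relaxed in CAT(1) spaces. We keep the parameters constant because, when $\Omega=\emptyset$, an oscillating $\beta_n$ prevents convergence even on an interval.

We measure the inconsistency of the problem by
$$\delta_*=\inf_{q\in X}\max\{d(q,Rq),\,d(q,T_1q),\,d(q,T_2q)\}.\tag{1.4}$$
For $\operatorname{diam}X\le D\le D_0<\pi/2$ and $\delta_*\le\delta\le D$, we prove
$$d(x_n,x_{n+1})\le C\Big(\frac D{\sqrt n}+\sqrt{\delta D^3}\Big),\tag{1.5}$$
where $C$ depends only on $\alpha,\beta,D_0$. We prove a matching lower bound for all $n,\delta,D$ in this range. Thus no positive tolerance $\delta$ preserves asymptotic regularity, however small the space is.

The lower bound comes from an embedding theorem. On a spherical cap, (1.3) can reproduce the Mann iteration of any $(1+c\delta D)$-Lipschitz self-mapping of a smaller cap that fixes its centre. This also produces chaos. Section 4 treats CAT($\kappa$) spaces, Riemannian balls and cyclic projections.

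## 2. Preliminaries

We refer to [4] for CAT($\kappa$) spaces. The point of $[x,y]$ at distance $t\,d(x,y)$ from $x$ is written $(1-t)x\oplus ty$. A CAT(1) space is *admissible* if all its distances are less than $\pi/2$. A *cap* is a closed ball in the unit sphere of a real Hilbert space, with the angular metric. A *contraction* is a mapping with Lipschitz constant less than one.

Fix $\alpha,\beta\in(0,1)$, $\lambda>0$ and $0<D_0<\pi/2$. The letters $c,C$ denote positive constants that depend only on $\alpha,\beta,D_0$ and may change from line to line.

**Definition 2.1.** Let $0<D\le D_0$ and $0\le\delta\le D$. The class $\mathcal P(D,\delta)$ consists of the problems $(X,g,T_1,T_2)$ such that:

1. $X$ is a complete CAT(1) space of diameter at most $D$;
2. $g:X\to(-\infty,\infty]$ is proper, convex and lower semicontinuous;
3. $T_1,T_2:X\to X$ are nonexpansive, and $\delta_*\le\delta$.

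For such a problem we put
$$Yx=(1-\beta)x\oplus\beta T_1Rx,\qquad S=T_2Y,\qquad Gx=(1-\alpha)x\oplus\alpha Sx,$$
so that (1.3) reads $x_{n+1}=Gx_n$. We also put
$$E(x)=d(x,Rx)^2+d(x,T_1Rx)^2+d(x,Sx)^2,\qquad h_q(x)=1-\cos d(x,q).$$

We use repeatedly that the cosine is $D$-Lipschitz on $[0,D]$. For $\theta,\theta'\in[0,\pi/2]$ and $\varepsilon\ge0$, the mean value theorem gives
$$\sin\tfrac{\theta'}2\le(1+\varepsilon)\sin\tfrac\theta2\quad\Longrightarrow\quad\theta'\le(1+2\varepsilon)\theta.\tag{2.1}$$

The first two comparison estimates below are standard; for the second, see [14].

**Lemma 2.2.** *Let $X$ be a CAT(1) space of diameter at most $D<\pi/2$, and let $t\in[0,1]$.*

(a) *For all $x,u,q\in X$,*
$$h_q((1-t)x\oplus tu)\le(1-t)h_q(x)+th_q(u)-\tfrac{\cos D}2\,t(1-t)d(x,u)^2.$$

(b) *If $0<M\le\pi/2$ and $d(x,u),d(x,u')\le M$, then*
$$d((1-t)x\oplus tu,\,(1-t)x\oplus tu')\le\frac{\sin tM}{\sin M}\,d(u,u').$$

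(c) *With $\ell=d(x,u)+d(x',u')$,*
$$d((1-t)x\oplus tu,\,(1-t)x'\oplus tu')\le(1+\ell^2)\big[(1-t)d(x,x')+t\,d(u,u')\big].$$

*Proof.* Along a unit-speed geodesic, $f=\cos d(\cdot,q)$ satisfies $f''\le-f\le-\cos D$ in the sense of distributions. This gives (a).

By comparison, it suffices to prove (b) on $S^2$. At distance $\rho$ from $x$, the mapping $u\mapsto(1-t)x\oplus tu$ has singular values $t$ and $\sin t\rho/\sin\rho$. On the convex ball of radius $M$ both are at most $\sin tM/\sin M$.

For (c), let $x_s=(1-s)x\oplus sx'$ and $u_s=(1-s)u\oplus su'$. Two applications of (b) give $d(x_s,u_s)\le\ell$. Divide $0\le s\le1$ into $N$ equal parts. On each part, move the two endpoints one at a time and apply (b) with $M=\min\{\ell+D/N,\pi/2\}$. Since $\sin tM/\sin M\le t(1+M^2)$, and likewise for $1-t$, the assertion follows as $N\to\infty$. □

**Lemma 2.3** ([10, (1.8)]). *Let $X$ be an admissible complete CAT(1) space and let $g$ be proper, convex and lower semicontinuous. Put $z=Rx$, $m=\cos d(x,z)$ and $A=1+m^{-2}$, and define $z',m',A'$ in the same way from $x'$. Then*
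$$(Am+A'm')\cos d(z,z')\ge A\cos d(x,z')+A'\cos d(x',z).$$

**Lemma 2.4** ([4, Theorem II.3.14], [3]). *The Euclidean cone over an admissible CAT(1) space, with the metric*
$$|(x,s)(y,t)|^2=s^2+t^2-2st\cos d(x,y),$$
*is a CAT(0) space. Any four points of a CAT(0) space satisfy*
$$|PZ'|^2+|P'Z|^2-|PZ|^2-|P'Z'|^2\le2|PP'|\,|ZZ'|.$$

The cone has also been used for fixed point problems in [17]. The next lemma is the spherical Kirszbraun theorem, which goes back to Valentine [15].

**Lemma 2.5** ([11, Theorem A]). *Let $X$ be a cap of diameter less than $\pi/2$. Every nonexpansive mapping from a subset of $X$ into $X$ extends to a nonexpansive self-mapping of $X$.*

Finally, let $U$ be an orthogonal operator, let $x$ be a unit vector, and suppose that $\ell=d(x,Ux)\le\pi/2$. For every vector $v$ fixed by $U$, the formula for a great circle gives
$$\langle(1-t)x\oplus tUx,\,v\rangle=k_t(\ell)\langle x,v\rangle,\qquad k_t(\ell)=\frac{\cos((t-\frac12)\ell)}{\cos(\ell/2)}.\tag{2.2}$$
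Here $k_t(0)=1$, and differentiation gives
$$t(1-t)\ell\le(\log k_t)'(\ell)\le\ell.\tag{2.3}$$

## 3. Main Results

We first prove (1.5), and then construct the examples which show that it is optimal.

**Lemma 3.1.** *For a problem in $\mathcal P(D,\delta)$, each $\Phi\in\{R,Y,S,G\}$ satisfies*
$$d(\Phi x,\Phi x')\le\big(1+C(E(x)+E(x'))\big)\,d(x,x').$$

*Proof.* Use the notation of Lemma 2.3, and put $\theta=d(z,z')$ and $\mu=\min\{m,m'\}$. In the cone take
$$P=(x,1),\quad P'=(x',1),\quad Z=(z,A'),\quad Z'=(z',A).$$
Lemmas 2.4 and 2.3 give
$$\begin{aligned}|PP'||ZZ'|&\ge A'm+Am'-A\cos d(x,z')-A'\cos d(x',z)\\&\ge(A-A')(m'-m)+(Am+A'm')(1-\cos\theta).\end{aligned}$$
Now
$$(A-A')(m'-m)=\frac{m^2m'^2}{m+m'}(A-A')^2\ge\frac{\mu^3}2(A-A')^2,$$
and
$$Am+A'm'=AA'\Big(\frac m{A'}+\frac{m'}A\Big)\ge\mu^3AA'.$$
Since $|ZZ'|^2=(A-A')^2+2AA'(1-\cos\theta)$, we obtain $|PP'|\ge\frac12\mu^3|ZZ'|$. As $A,A'\ge2$, this yields
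$$\sin\frac\theta2\le\mu^{-3}\sin\frac{d(x,x')}2.$$
We have $\mu^{-3}\le1+C(E(x)+E(x'))$, so (2.1) proves the assertion for $R$. The assertions for $Y$, $S$ and $G$ follow in turn from Lemma 2.2(c), since $T_1,T_2$ are nonexpansive and $E\le3D_0^2$. □

**Lemma 3.2.** *For a problem in $\mathcal P(D,\delta)$, suppose that each of $R,T_1,T_2$ moves $q$ by at most $\eta$. Then*
$$h_q(Gx)\le h_q(x)-cE(x)+C\eta D\qquad(x\in X).$$

*Proof.* Apply Lemma 2.3 with $x'=q$. Since $d(z',q)\le\eta$,
$$A\big(m\cos d(z,z')-\cos d(x,z')\big)\ge A'\big(\cos d(q,z)-\cos d(z,z')\big)\ge-A'\eta D.$$
Replacing $z'$ by $q$ on the left gives $m\cos d(z,q)\ge\cos d(x,q)-C\eta D$. Since $(1-m)\cos d(z,q)\ge c\,d(x,z)^2$, it follows that
$$h_q(Rx)\le h_q(x)-c\,d(x,Rx)^2+C\eta D.$$
Also $d(T_iu,q)\le d(u,q)+\eta$, so $h_q(T_iu)\le h_q(u)+\eta D$. Applying Lemma 2.2(a) to the two convex combinations in (1.3) gives the result. □

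**Theorem 3.3.** *For every problem in $\mathcal P(D,\delta)$ and every $n\ge1$,*
$$d(G^nx,G^nx')\le Ce^{Cn\delta D}d(x,x')\qquad(x,x'\in X),\tag{3.1}$$
*and every sequence generated by* (1.3) *satisfies* (1.5).

*Proof.* Sum Lemma 3.2 along an orbit and let $\eta\downarrow\delta$. This gives
$$\sum_{j=i}^{i+N-1}E(x_j)\le C(D^2+N\delta D).\tag{3.2}$$
Together with Lemma 3.1, this proves (3.1).

The bound (1.5) is trivial if $\delta D>1$. Otherwise let $N$ be the largest integer with $N\le n$ and $N\delta D\le1$. Then $1/N\le1/n+2\delta D$. With $s_j=d(x_j,x_{j+1})$, it therefore suffices to prove that $s_n^2\le CD^2/N$.

First, we find a point $p$ such that
$$E(p)\le C/N,\qquad d(p,Sp)\le CD/N.\tag{3.3}$$
We use anchoring, in the manner of Browder [5]. Choose $q$ as in Lemma 3.2 with $\eta=2/(ND)$. Put $t=L/N$, where the constant $L$ is chosen below. If $N\le L$, every point satisfies (3.3), so assume $t<1$. Define
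$$p_0=q,\qquad p_{j+1}=tq\oplus(1-t)Gp_j .$$
Since $h_q(p_{j+1})\le h_q(Gp_j)$, Lemma 3.2 gives
$$\sum_{j<J}E(p_j)\le CJ/N.\tag{3.4}$$
By Lemma 2.2(b), the mapping $x\mapsto tq\oplus(1-t)x$ has Lipschitz constant at most $1-tD\cot D\le1-ct$. Hence Lemma 3.1 and (3.4) give
$$d(p_J,p_{J+1})\le D\exp\big((C(J+1)-cLJ)/N\big),$$
with $c,C$ independent of $L$. Fix $L$ so large that the right side tends to zero as $J\to\infty$.

By (3.4), infinitely many $j$ satisfy $E(p_j)\le2C/N$. Choose one with $d(p_j,p_{j+1})\le D/N$ and put $p=p_j$. Then
$$\alpha\,d(p,Sp)=d(p,Gp)\le D/N+tD,$$
which proves (3.3).

Next, Lemma 3.1 and (3.3) give
$$d(Sx_j,p)\le d(x_j,p)+CD\,(E(x_j)+1/N).$$
By Lemma 2.2(a),
$$h_p(x_{j+1})\le h_p(x_j)+CD^2(E(x_j)+1/N)-cs_j^2.$$
Sum over $n-N<j\le n$ and use (3.2) to obtain $\sum s_j^2\le CD^2$. For these $j$, applying (3.1) to $x_j$ and $x_{j+1}$ gives $s_n\le Cs_j$. Thus $Ns_n^2\le CD^2$. □

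By (3.1), the algorithm expands distances by at most about $1+C\delta D$ per step on average. We now show that an expansion of this order can be used freely.

Let $H\neq\{0\}$ be a real Hilbert space and let $o,e_1,e_2$ be an orthonormal basis of $\mathbb R^3$. Let $X_D$ be the cap of radius $D/2$ about $o$ in the unit sphere of $\mathbb R^3\oplus H$. For $0<c_0\le1/4$, put
$$\sigma=c_0D,\qquad u=\cos\sigma\,o+\sin\sigma\,e_1,$$
$$K=\{\cos\rho\,u+\sin\rho\,v:\ 0\le\rho\le\sigma,\ v\in H,\ |v|=1\}\subset X_D.$$

**Theorem 3.4.** *There are $c_0,c_1>0$, depending only on $\beta$, with the following property. Let $0<\delta\le D\le D_0$ and $u\in B\subset K$. Let $F:B\to K$ be $(1+c_1\delta D)$-Lipschitz with $Fu=u$. Then there is a problem $(X_D,0,T_1,T_2)\in\mathcal P(D,\delta)$, with $T_1$ a rotation, such that $S=F$ on $B$.*

*Proof.* Put $\tau=\delta/D$ and $r=\sigma\sqrt\tau/2$. Let $T_1$ be a rotation of the $(e_1,e_2)$-plane with $d(u,T_1u)=r$. It fixes $o$ and $H$, and it preserves $X_D$. Since $g=0$, the resolvent is the identity.

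First, we show that $Y$ expands $K$. For $x=\cos\rho\,u+\sin\rho\,v$, the distance $\ell=d(x,T_1x)$ satisfies $\sin(\ell/2)=\cos\rho\sin(r/2)$. Hence, for small $c_0$,
$$r/2\le\ell\le r,\qquad|d\ell/d\rho|\le2r\sigma.$$
Write $k=k_\beta(\ell)$. By (2.3),
$$\frac{\beta(1-\beta)r^2}8\le\log k\le\frac{r^2}2,\qquad\Big|\frac{d\log k}{d\rho}\Big|\le2r^2\sigma.\tag{3.5}$$

For $a\in\mathbb R^3$ and $b\in H$ define $Q(a+b)=|a|u+b$. This mapping preserves norms and does not decrease inner products, so it is nonexpansive on the sphere. By (2.2),
$$QYx=\cos\tilde\rho\,u+\sin\tilde\rho\,v,\qquad\sin\tilde\rho=k\sin\rho.$$
This radial mapping stretches tangential directions by $k$. It stretches the radial direction by
$$\frac{d\tilde\rho}{d\rho}=\frac{k\cos\rho}{\cos\tilde\rho}\Big(1+\tan\rho\,\frac{d\log k}{d\rho}\Big)\ge k(1-4r^2\sigma^2).$$
For small $c_0$, both factors are at least $1+\beta(1-\beta)r^2/16$. The image $QY(K)$ is a convex cap, so we may integrate the derivative of the inverse along geodesics. Since $r^2=c_0^2\delta D/4$, for small $c_1$ we obtain
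$$d(Yx,Yx')\ge(1+c_1\delta D)\,d(x,x')\qquad(x,x'\in K).\tag{3.6}$$

Second, we control the inconsistency. Let $o'=(1-\tau)o\oplus\tau u$, so that $d(o,o')=\tau\sigma\le\delta$. Concavity of the cosine gives
$$\langle u,o'\rangle=\cos((1-\tau)\sigma)\ge(1+\tau\sigma^2/3)\cos\sigma.$$
Let $x\in B$ and $\rho=d(x,u)$. Since $Fu=u$, for $c_1\le1/48$ we have
$$\langle Fx,u\rangle\ge\cos\rho-c_1\delta D\sigma^2\ge(1-\tau\sigma^2/8)\cos\rho.$$
For small $c_0$, these two estimates, (3.5) and (2.2) give
$$\langle Fx,o'\rangle=\langle Fx,u\rangle\langle u,o'\rangle\ge e^{\tau\sigma^2/8}\cos\rho\cos\sigma\ge k\langle x,o\rangle=\langle Yx,o\rangle.\tag{3.7}$$

By (3.6) and (3.7), the assignments $Yx\mapsto Fx$ for $x\in B$ and $o\mapsto o'$ define a nonexpansive mapping. Lemma 2.5 extends it to $T_2:X_D\to X_D$. Then $S=F$ on $B$, and $q=o$ in (1.4) shows that $\delta_*\le\delta$. □

**Theorem 3.5.** *Let $0<D\le D_0$, $0\le\delta\le D$ and $n\ge1$. The supremum of $d(x_n,x_{n+1})$ over all problems in $\mathcal P(D,\delta)$ and all starting points lies between*
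$$c\Big(\frac D{\sqrt n}+\sqrt{\delta D^3}\Big)\quad\text{and}\quad C\Big(\frac D{\sqrt n}+\sqrt{\delta D^3}\Big).$$
*If $\delta>0$, some problem in this class on a cap of $S^4$ has a periodic orbit whose steps all have length at least $c\sqrt{\delta D^3}$.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound it suffices to attain each term separately.

Let $\delta>0$. Take $H=\mathbb R^2=\mathbb C$ and $\rho=\sigma/2$, and put $x(\varphi)=\cos\rho\,u+\sin\rho\,e^{i\varphi}$. Let $\psi=2\pi/N$, where $N$ is the least positive integer with $\psi^2\le c_2\delta D$, and $c_2$ is a small constant. The distance $s=d(x(0),x(\psi))$ satisfies
$$c\sqrt{\delta D^3}\le s\le\rho\psi.$$

Prolong the geodesic from $x(0)$ through $x(\psi)$ to the point $w$ for which $x(\psi)=(1-\alpha)x(0)\oplus\alpha w$. Let $a$ be the distance from $u$ to the midpoint of $[x(0),x(\psi)]$. The spherical Pythagorean theorem gives
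$$\cos\rho=\cos a\cos\frac s2,\qquad\cos d(w,u)=\cos a\cos\Big(\frac s\alpha-\frac s2\Big).$$
Thus $L=d(w,u)/\rho$ satisfies $0\le(L-1)\rho\sin\rho\le s^2/(2\alpha^2)$, and so $1\le L\le1+C\psi^2$.

Let $B\subset K$ be the cap of radius $\rho$ about $u$. Let $F$ be the radial dilation about $u$ by the factor $L$, followed by the rotation about $u$ that makes $Fx(0)=w$. Since $\sin Lt\le L\sin t$, this mapping is $L$-Lipschitz on $B$. For small $c_2$, Theorem 3.4 applies. As $F$ commutes with rotations about $u$, we get $Gx(\varphi)=x(\varphi+\psi)$. This is a periodic orbit with step length $s$.

For the other term, take $g=0$, $T_1=\mathrm{Id}$ and $x_1=u$. Let $T_2$ rotate the $(e_1,e_2)$-plane by $\theta=1/(3\sqrt n)$. Then $\delta_*=0$, $d(x_j,o)\le\sigma$ and $d(x_j,T_2x_j)\le\theta\sigma$. By (2.2) and (2.3),
$$h_o(x_n)\ge h_o(u)-n\theta^2\sigma^2\ge2\sigma^2/9.$$
Therefore $d(x_n,o)\ge2\sigma/3$, and $d(x_n,x_{n+1})=\alpha\,d(x_n,T_2x_n)\ge cD/\sqrt n$. □

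**Theorem 3.6.** *Let $0<\delta\le D\le D_0$.*

1. *Let $\phi_t$ be the flow of a Lipschitz vector field $V$ on $\mathbb R^m$, and let $\Gamma$ be a compact invariant set. There is $c_V>0$, depending only on $V,\Gamma,\alpha,\beta$, with the following property. For $0<t\le c_V\delta D$, some problem in $\mathcal P(D,\delta)$ on $X_D\subset S^{m+2}$ has an invariant set on which $G$ is bi-Lipschitz conjugate to $\phi_t|_\Gamma$.*
2. *The supremum of the topological entropy of $G$, over the problems in $\mathcal P(D,\delta)$ on $X_D\subset S^5$, lies between $c\delta D$ and $C\delta D$.*

*Proof.* After a similarity and a cutoff, we may assume that $\Gamma\subset\{1/4\le|\xi|\le1/2\}$, and that $V$ vanishes near $0$ and for $|\xi|\ge3/4$. Take $H=\mathbb R^m$. For $|\xi|\le3/4$ put
$$\iota(\xi)=\sqrt{1-\sigma^2|\xi|^2}\,u+\sigma\xi,\qquad\Delta(\xi)=\iota(\phi_t\xi)-\iota(\xi).$$
Below, $C_V$ denotes constants with the same dependence as $c_V$. For $t\le1$, Gronwall's inequality bounds the supremum norm and the Lipschitz constant of $\phi_t-\mathrm{Id}$ by $C_Vt$. The first two derivatives of $\iota$ are $O(\sigma)$. Hence the supremum norm and the Lipschitz constant of $\Delta$ are at most $C_Vt\sigma$.

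For small $t$, define $w(\xi)$ by $\iota(\phi_t\xi)=(1-\alpha)\iota(\xi)\oplus\alpha w(\xi)$. The formula for a great circle gives
$$w-\iota=a(|\Delta|^2)\,\iota+b(|\Delta|^2)\,\Delta,$$
where $a,b$ are smooth near zero, depend only on $\alpha$, and $a(0)=0$. So $w-\iota$ also has supremum norm and Lipschitz constant at most $C_Vt\sigma$.

Since $|\iota(\xi)-\iota(\xi')|\ge\sigma|\xi-\xi'|$, (2.1) shows that $F:\iota(\xi)\mapsto w(\xi)$ is $(1+C_Vt)$-Lipschitz. It fixes $u$, and for small $t$ it takes values in $K$. Theorem 3.4 now gives $G\circ\iota=\iota\circ\phi_t$, which proves (1).

For the lower bound in (2), apply (1) to a suspension of Smale's horseshoe in $\mathbb R^3$. Its time-$t$ mapping has entropy $th$ for some $h>0$. For the upper bound, an $L$-Lipschitz self-mapping of a five-dimensional cap has entropy at most $5\log L$ when $L\ge1$ [9, Theorem 3.2.9]. Apply this to $G^n$, use (3.1), divide by $n$, and let $n\to\infty$. □

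The last result of this section produces cycles that attract an open set of starting points.

**Lemma 3.7.** *Let $X$ be a closed convex Riemannian ball which is an admissible CAT(1) space, and fix $g$ and $T_1$. Suppose that $p$ and $Yp$ are interior points, that $Y$ is differentiable at $p$, and that $dY_p$ strictly increases area on some two-dimensional plane. Then, for every sufficiently large $N$, there is a contraction $T_2:X\to X$ for which* (1.3) *has an attracting periodic orbit of least period $N$.*

*Proof.* In a suitable orthonormal basis of the plane, $|dY_p\xi|=|M\xi|$, where $M=\operatorname{diag}(m_1,m_2)$, $m_1,m_2>0$ and $m_1m_2>1$. Put
$$\mu=1+\frac{e^{2\pi i/N}-1}\alpha,\qquad t=\frac{|\mu|}{\sqrt{m_1m_2}}.$$
Then $t<1$ for large $N$. Since $t(m_1+m_2)\ge2|\mu|$, there is a rotation $O$ of the plane such that $L=tOM$ has trace $2\operatorname{Re}\mu$. Its determinant is $|\mu|^2$. Therefore $(1-\alpha)I+\alpha L$ has eigenvalues $e^{\pm2\pi i/N}$, and it has an orbit $\{\xi_j\}$ of least period $N$.

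For small $s>0$ put $x_j=\exp_p(s\xi_j)$, and define $w_j$ by $x_{j+1}=(1-\alpha)x_j\oplus\alpha w_j$. In normal coordinates at $Yp$ and $p$ respectively,
$$Yx_j=s\,dY_p\xi_j+o(s),\qquad w_j=sL\xi_j+o(s).$$

Fix $t'\in(t,1)$ and a large number $\Lambda$. Send a small ball about each $Yx_j$ to $w_j$, and send the exterior of the coordinate ball of radius $\Lambda s$ to $0$. Since $|L\xi|=t|dY_p\xi|$, this assignment is $t'$-Lipschitz in the coordinates once $s$, and then the radii of the small balls, are small enough. Extend it by Kirszbraun's theorem and project its values onto the ball of radius $\Lambda s$.

At this scale, normal coordinates distort lengths by a factor $1+o(1)$. Since $X$ is geodesic, we obtain a contraction $T_2:X\to X$, equal to $p$ away from $Yp$, such that $Gx_j=x_{j+1}$. As $Y$ is continuous, $Gx=(1-\alpha)x\oplus\alpha w_j$ near $x_j$. This is a contraction by Lemma 2.2(b), so the orbit is attracting. □

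## 4. Some Applications

We begin with the dependence on the curvature bound. Assume the following.

($A_1$) $\kappa>0$, and $X$ is a complete CAT($\kappa$) space of diameter at most $D\le D_0/\sqrt\kappa$.

($A_2$) The resolvent is defined by (1.2) with $\sqrt\kappa\,d$ in place of $d$.

($A_3$) $g$ is proper, convex and lower semicontinuous, $T_1,T_2$ are nonexpansive self-mappings of $X$, and $\delta_*\le\delta\le D$.

**Corollary 4.1.** *Under* ($A_1$)–($A_3$), *every sequence generated by* (1.3) *satisfies*
$$d(x_n,x_{n+1})\le C\Big(\frac D{\sqrt n}+\sqrt{\kappa\delta D^3}\Big).$$
*This order is attained on the four-dimensional sphere of curvature $\kappa$.*

*Proof.* Apply Theorem 3.5 to the metric $\sqrt\kappa\,d$. □

The second term vanishes as $\kappa\downarrow0$, in agreement with the CAT(0) theory. On a manifold, a single positive sectional curvature is enough to produce cycles.

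**Corollary 4.2.** *Let $X$ be a closed Riemannian ball, small enough to be convex and to satisfy* ($A_1$) *for some $\kappa$. Let $g=0$. Then the following are equivalent.*

(A) *The sectional curvature is nonpositive on $X$.*

(B) *The sequence* (1.3) *converges for all nonexpansive $T_1,T_2:X\to X$ and all starting points.*

*If* (A) *fails, then for every sufficiently large $N$ there are two contractions for which* (1.3) *has an attracting orbit of least period $N$.*

*Proof.* Under (A), the space $X$ is CAT(0), so $S$ is nonexpansive. It has a fixed point by Brouwer's theorem. For every fixed point $p$,
$$d(x_{n+1},p)^2\le d(x_n,p)^2-\alpha(1-\alpha)d(x_n,Sx_n)^2.$$
By compactness the sequence has a cluster point. The inequality shows that this point is fixed, and then that it is the limit.

Suppose that (A) fails, and rescale so that $\kappa=1$. Choose an interior point $p$ and orthonormal vectors $v,e$ at $p$ with $\sec(v,e)>0$. Let $\gamma:[0,r]\to\operatorname{int}X$ be a short geodesic with initial velocity $v$. Identify the tangent spaces along $\gamma$ by parallel transport.

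For each $t\in(0,1)$ there is a contraction $T_1$ with $T_1p=\gamma(r)$ and $(dT_1)_p=tI$. Indeed, in normal coordinates at $p$ and $\gamma(r)$ take
$$\xi\mapsto t\max\{0,\min\{1,2s/|\xi|-1\}\}\,\xi$$
with $s$ small, and extend it by the constant $\gamma(r)$.

Then $dY_p\xi=J(\beta r)$, where $J$ is the Jacobi field with $J(0)=\xi$ and $J(r)=t\xi$. In the limit $t=1$, the vector $v$ is sent to $v$. By the Jacobi equation, $e$ is sent to an orthogonal vector of length
$$1+\tfrac12\beta(1-\beta)r^2\sec(v,e)+O(r^3).$$
This exceeds one for small $r$. Hence $dY_p$ increases area on $\operatorname{span}\{v,e\}$ when $t$ is close to one, and Lemma 3.7 applies. □

The penalty in (1.2) is a second source of cycles, and it acts even in flat space.

**Corollary 4.3.** *Let $X$ be a closed Euclidean ball in $\mathbb R^3$ of positive diameter less than $\pi/2$, and let $T_1=\mathrm{Id}$. There are a convex quadratic polynomial $g$ and a contraction $T_2$ for which* (1.3), *with the resolvent* (1.2), *has a nonconstant attracting periodic orbit.*

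*Proof.* Let $X$ be centred at $0$, and put
$$\Psi(w)=\tan|w|\sin|w|=|w|^2+|w|^4/6+\cdots.$$
For small $p\ne0$, the Hessian $M$ of $\Psi$ at $p$ is positive definite and is not a multiple of $I$. Choose $b\neq0$ which is not an eigenvector of $M$, and set
$$\lambda g(z)=\langle\nabla\Psi(p),z\rangle+\tfrac12\langle b,z\rangle^2.$$
Near $p$, the point $z=Rx$ is determined by $\lambda\nabla g(z)=\nabla\Psi(x-z)$. Thus $Rp=0$ and
$$dR_p=(M+bb^{\mathsf T})^{-1}M=I-ab^{\mathsf T},\qquad a=\frac{M^{-1}b}{1+\langle b,M^{-1}b\rangle}.$$

The vectors $a,b$ are independent, so their span contains a vector $\xi$ with $\langle a,\xi\rangle<0<\langle b,\xi\rangle$. The operator $dY_p=I-\beta ab^{\mathsf T}$ lengthens $\xi$, preserves this span, and fixes its normal line. It therefore increases area on the plane spanned by $\xi$ and that line. Lemma 3.7 applies. □

In particular, $R$ need not be nonexpansive even on a Euclidean ball. The proof of [16, Lemma 3.5] invokes its nonexpansiveness, but continuity is enough at that step.

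Finally, we show that the same behaviour occurs for cyclic projections. Write $[z]=z/|z|$, and let $P_i$ be the nearest point projection onto $C_i$.

**Theorem 4.4.** *Let $0<D<\pi/2$ and let $B$ be a nonempty subset of the unit ball of $\mathbb R^m$. Let $f:B\to B$ be such that $f-\mathrm{Id}$ has supremum norm and Lipschitz constant at most $D^2/800$. Then a cap of diameter $D$ in $S^{2m+1}$ contains closed convex sets $C_1,C_2,C_3$, and there is a bi-Lipschitz embedding $j:B\to C_3$, such that*
$$P_3P_2P_1\circ j=j\circ f.$$
*The sets $C_2$ and $C_3$ are totally geodesic discs.*

*Proof.* Put $\varphi=D/20$, $k=\cos^2\varphi$ and $b=\sin\varphi\cos\varphi$, so that $b^2=k(1-k)$. Write $f=\mathrm{Id}+\tan^2\varphi\,W$. The supremum norm and the Lipschitz constant of $W$ are at most $1/2$. In $\mathbb R\oplus\mathbb R^m$ define
$$\nu_0(\xi)=\big(k\sqrt{1-k^2},\ b\varphi\xi\big),\qquad\nu(\xi)=\big(h(\xi),\ b\varphi W(\xi)\big),$$
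where $h>0$ is chosen so that $|\nu|=|\nu_0|$. Explicitly,
$$h^2=b^2\big(k(1+k)+\varphi^2(|\xi|^2-|W|^2)\big)\ge b^2.$$
Thus $h$ is $2b\varphi^2$-Lipschitz, and
$$|\nu(\xi)-\nu(\eta)|\le b\varphi|\xi-\eta|=|\nu_0(\xi)-\nu_0(\eta)|.$$

In $\mathbb R\oplus\mathbb R^m\oplus\mathbb R\oplus\mathbb R^m$ put
$$z(\xi)=(1,\varphi\xi,0,0),\qquad a(\xi)=\big(k^2,\ k\varphi\xi,\ h(\xi),\ b\varphi W(\xi)\big).$$
Since $|\nu|=|\nu_0|$, the preceding inequality gives
$$\langle z(\xi)-a(\xi),\,a(\eta)\rangle=\langle\nu_0(\xi),\nu_0(\eta)\rangle-\langle\nu(\xi),\nu(\eta)\rangle\le0,$$
with equality for $\eta=\xi$. Hence $a(\xi)$ is the Euclidean projection of $z(\xi)$ onto the closed convex cone $V_1$ generated by $a(B)$.

Consider the subspaces
$$V_2=\{(t,\cos\varphi\,\zeta,0,\sin\varphi\,\zeta)\},\qquad V_3=\{(t,\zeta,0,0)\},$$
where $t\in\mathbb R$ and $\zeta\in\mathbb R^m$. Projecting $a(\xi)$ onto $V_2$ and then onto $V_3$ gives
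$$\big(k^2,\ k^2\varphi\xi+b^2\varphi W(\xi),\ 0,\ 0\big)=k^2z(f(\xi)).$$

Let $X$ be the cap of radius $D/2$ about $(1,0,0,0)$, and put $C_i=V_i\cap X$. The vector $z(\xi)$ and its three successive projections make angles at most $2\varphi$ with the centre, so their normalizations lie in $X$. A nonzero Euclidean projection onto a closed convex cone normalizes to the spherical nearest point. Therefore $j(\xi)=[z(\xi)]$ has the required property. □

Taking for $f$ a small rational rotation of a disc shows that $P_3P_2P_1$ can have nonconstant periodic orbits in arbitrarily small caps of $S^5$. Taking a short-time mapping of a suspended horseshoe gives positive topological entropy in arbitrarily small caps of $S^7$. So the theorems of [2, 8] fail on the round sphere at every scale.

Three sets are needed for asymptotic regularity to fail. Indeed, let $\{u_n\}$ be obtained by projecting alternately onto two closed convex subsets of an admissible cap. Then
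$$\cos d(u_n,u_{n+1})\cos d(u_{n+1},u_{n-1})\ge\cos d(u_{n-1},u_n).$$
The distances $d(u_n,u_{n+1})$ are therefore nonincreasing, and $d(u_{n+1},u_{n-1})\to0$.

## 5. Conclusion

For constant parameters and diameters bounded away from $\pi/2$, we have found the exact worst-case order of the steps of (1.3) in terms of the iteration count, the diameter and the inconsistency. The common solution assumed in [16] cannot be replaced by an approximate one: every positive tolerance admits periodic and chaotic orbits on arbitrarily small spherical caps. We have not determined the best numerical constants, or the least dimensions in which chaos occurs.

## References

[1] M. Bačák, The proximal point algorithm in metric spaces, *Israel Journal of Mathematics* **194** (2013), 689–701.

[2] H. H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, *Proceedings of the American Mathematical Society* **131** (2003), 141–146.

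[3] I. D. Berg and I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, *Geometriae Dedicata* **133** (2008), 195–218.

[4] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin (1999).

[5] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Archive for Rational Mechanics and Analysis* **24** (1967), 82–90.

[6] R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel Journal of Mathematics* **199** (2014), 757–772.

[7] S. Dhompongsa and B. Panyanak, On Δ-convergence theorems in CAT(0) spaces, *Computers & Mathematics with Applications* **56** (2008), 2572–2579.

[8] L. G. Gubin, B. T. Polyak and E. V. Raik, The method of projections for finding the common point of convex sets, *USSR Computational Mathematics and Mathematical Physics* **7**(6) (1967), 1–24.

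[9] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, Cambridge (1995).

[10] Y. Kimura and F. Kohsaka, The proximal point algorithm in geodesic spaces with curvature bounded above, *Linear and Nonlinear Analysis* **3** (2017), 133–148, arXiv:1704.05721.

[11] U. Lang and V. Schroeder, Kirszbraun's theorem and metric spaces of bounded curvature, *Geometric and Functional Analysis* **7** (1997), 535–560.

[12] F. Lauster and D. R. Luke, Convergence of proximal splitting algorithms in CAT(κ) spaces and beyond, *Fixed Point Theory and Algorithms for Sciences and Engineering* (2021), Article 13.

[13] A. Lytchak and A. Petrunin, Cyclic projections in Hadamard spaces, *Journal of Optimization Theory and Applications* **194** (2022), 636–642.

[14] B. Piątek, Halpern iteration in CAT(κ) spaces, *Acta Mathematica Sinica, English Series* **27** (2011), 635–646.

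[15] F. A. Valentine, A Lipschitz condition preserving extension for a vector function, *American Journal of Mathematics* **67** (1945), 83–93.

[16] N. Wairojjana and P. Saipara, On solving minimization problem and common fixed point problem over geodesic spaces with curvature bounded above, *Communications in Mathematics and Applications* **11**(3) (2020), 443–460.

[17] *Uniformly Lipschitzian mappings on CAT(κ) spaces via the Euclidean cone*, preprint (2026), arXiv:2612.17037.
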